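\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\dg}{\mathrm{deg}}

\title{An Elementary Regret Analysis for Caching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
We revisit online caching in a bipartite network of $J$ caches with arbitrary
requests and heterogeneous utilities. Paschos, Destounis and Iosifidis proved
that their \emph{Bipartite Supergradient Caching Algorithm} (BSCA) has regret
at most $w^{(1)}\sqrt{2\,\dg\,JCT}$. We give a short proof of this theorem,
with the same algorithm, step size and constant, that invokes neither a duality
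theorem nor subdifferential calculus. All that is needed about routing follows
from one inequality, \emph{an average is at most a maximum}, which greedy
routing turns into an equality. Zinkevich's telescoping sum then completes the
proof. We also show that the argument loses nothing: its constant is the best
possible for BSCA, for every cache size, degree and number of caches.
\end{abstract}

\section{Introduction}

An edge caching network must decide what to store before it knows what will be
requested. Paschos, Destounis and Iosifidis \cite{pdi} treated this task as an
Online Convex Optimization (OCO) problem. Their main result
\cite[Theorem~1]{pdi} states that a projected ascent policy, BSCA, loses only
$O(\sqrt T)$ utility in $T$ slots against the best static configuration,
however large the library. The purpose of this paper is \emph{to prove that
theorem in a few lines, starting from the definitions}.

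\subsection{Motivation}

With one cache the utility is linear in the stored fractions, and the regret
bound is a direct instance of Zinkevich's calculation \cite{zinkevich}. In a
network, a file is assembled from several caches of unequal value, and the
utility is the optimum of a routing Linear Program (LP). One must then control
how this optimum responds to a change in the caches.

The proof in \cite{pdi} first shows that the utility is concave. It then uses
strong LP duality to show that optimal multipliers are supergradients, and
finally uses a bound on their size. That bound does not follow from duality,
and it requires a suitable choice of multipliers (Sec.~\ref{sec:mult}). We
show that \emph{a single calculation can replace these three steps}.

\subsection{Methodology and Contributions}

We serve each request from the most valuable sources first, and record the
utility $\alpha$ of the last chunk delivered. We then split the utility of each
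source into a part capped at $\alpha$ and a surplus. No routing earns more than
$\alpha$ from the capped parts, and none collects more surplus than is stored.
Greedy routing reaches both limits. This leads to the following results.

\begin{itemize}
\item \emph{Elementary proof}: One inequality (Lemma~\ref{lem}) certifies the
routing, produces optimal multipliers, bounds them, and compares the utilities
of any two configurations. The regret bound follows (Theorem~\ref{th:main}),
and no outside result is used.

\item \emph{Sharpness}: Separately from this proof, we show that the theorem
fails for unrestricted multipliers, and that its constant cannot be reduced
(Theorem~\ref{th:sharp}).
\end{itemize}

\subsection{Paper Organization}

Earlier analyses are reviewed in Sec.~\ref{sec:related}, and
Secs.~\ref{sec:model}--\ref{sec:problem} fix the notation. The entire proof is
in Sec.~\ref{sec:bsca}. Sharpness and extensions are treated in
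Secs.~\ref{sec:sharp} and~\ref{sec:ext}, and Sec.~\ref{sec:concl} closes the
paper.

\section{Background and Related Work}\label{sec:related}

\subsection{Gradient Policies}

Projected online gradient methods were analyzed by Zinkevich \cite{zinkevich},
applied to caching in \cite{infocom}, and extended to mirror descent caching
policies in \cite{omd}. The squared-distance sum in our proof is Zinkevich's,
and we claim no improvement to it. \emph{Our simplification concerns the part
of the proof that is specific to networks.} Lower bounds for arbitrary
policies, given in \cite{infocom,pdi,limits}, are a separate question that we
do not revisit.

\subsection{Caching Networks}

We know of two earlier ways to handle the routing utility. The first
\cite{infocom,d2d,pdi} obtains supergradients from Lagrange multipliers. It is
a case of the sensitivity inequality of convex programming
\cite[Sec.~5.6]{boyd}. Its concavity lemma can be omitted, but strong duality
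and the bound on the multipliers remain.

The second starts from a formula for the utility. When all caches are equally
valuable this is a single minimum, as in Bhattacharjee, Banerjee and Sinha
\cite{limits}. For unequal values, the closest work to ours is that of Si Salem
et al.\ on similarity caching \cite{acai} and inference networks
\cite[Appendix~D]{idn}. They rewrite the gain of greedy service as a weighted
sum of minima, select a supergradient of each term, and add the results. In the
present model this gives the vector \eqref{eq:threshold} below, so that formula
is not new. To deduce the theorem along this route, one must also prove that
greedy service solves the routing LP, and relate supergradients to the
multipliers that BSCA uses. Lemma~\ref{lem} settles these last two points
directly, which makes the rewriting and the differentiation unnecessary.

The threshold idea itself is classical. It is Dantzig's solution of the
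fractional knapsack problem \cite{dantzig}, and the same comparison proves the
Neyman--Pearson lemma \cite{np}. \emph{Our observation is that it supplies
everything the regret analysis needs to know about routing.}

\section{System Model}\label{sec:model}

We work in the model of \cite{pdi}.

\textbf{Network Connectivity}. There are $J$ caches and a finite set of user
locations. Location $i$ reaches the caches in a set $\Jc_i$, and
$\dg=\max_i|\Jc_i|\ge1$. Every location also reaches a macro base station
(MBS), which has index $0$ and holds all files.

\textbf{File Requests}. The library has $N$ files of unit size. In each slot
$t=1,\dots,T$, one file is requested at one location. Nothing is assumed about
how the requests are generated.

\textbf{Caching}. Cache $j$ has capacity $C_j>0$, and $C=\max_jC_j$. Writing
$y^{n,j}$ for the coded fraction of file $n$ held at cache $j$, the
configurations form the compact convex set
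\[
\Yc=\Big\{y\in[0,1]^{N\times J}:\ \sum_n y^{n,j}\le C_j\ \text{for all }j\Big\}.
\]
Since $(a-b)^2\le a+b$ for $a,b\in[0,1]$, all $y,u\in\Yc$ satisfy
\begin{equation}\label{eq:diam}
\|y-u\|^2\le 2\sum_jC_j\le 2CJ ,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm.

\textbf{Routing}. Fix a request for file $n$ at location $i$. Its
\emph{sources} are $\Sc=\Jc_i\cup\{0\}$. We abbreviate $y^j=y^{n,j}$ and put
$y^0=1$. A routing specifies the share taken from each source:
\[
\Zc(y)=\Big\{z\in\mathbb R^{\Sc}:\ 0\le z^j\le y^j,\ \ \sum_{j\in\Sc}z^j=1\Big\}.
\]

\section{Problem Statement}\label{sec:problem}

\subsection{Cache Utility}

Delivering a unit of file $n$ from cache $j$ to location $i$ is worth
$w^{n,i,j}\ge0$, and $w^{(1)}>0$ denotes the largest of these weights. For a
fixed request we write $w^j=w^{n,i,j}$ and $w^0=0$. The utility of a
configuration is
\[
f(y)=\max_{z\in\Zc(y)}\sum_{j\in\Sc}w^jz^j .
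\]
A subscript $t$, as in $f_t$, refers to the request of slot $t$.

\subsection{Regret}

A policy $\sigma$ selects $y_t\in\Yc$ before it sees request $t$. Its regret is
\[
R_T(\sigma)=\sup_P\ \mathbb E\Big[\max_{u\in\Yc}\sum_{t=1}^T
\big(f_t(u)-f_t(y_t)\big)\Big],
\]
where $P$ ranges over all distributions of the request sequence. We will bound
the sum for every $u$ and on every sample path, so requests that adapt to the
policy are covered too.

\section{Analysis of the Bipartite Supergradient Caching Algorithm}
\label{sec:bsca}

\subsection{Optimal Routing}

Fix a request and a configuration $y$. Visit the sources in order of decreasing
utility, taking as much as possible from each until one unit has been
collected. This succeeds because $y^0=1$. Call the resulting routing $\hat z$,
and let $\alpha\ge0$ be the utility of the source at which we stop. By
construction,
\begin{equation}\label{eq:greedy}
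\hat z^j>0\ \Rightarrow\ w^j\ge\alpha,
\qquad
w^j>\alpha\ \Rightarrow\ \hat z^j=y^j .
\end{equation}
We do not assume that $\hat z$ is optimal; the proof of Lemma~\ref{lem} will
show it.

\subsection{Optimal Caching}

A \emph{multiplier} is a vector $\beta\ge0$ indexed by $\Sc$, with $\beta^0=0$.
We also view it as an element of $\mathbb R^{N\times J}$ that vanishes outside
the entries $(n,j)$, $j\in\Jc_i$. BSCA finds its direction by minimizing over
multipliers the function\footnote{In \cite{pdi}, $\Lambda$ is written as
$\min_{a\ge0}\sup_{z\ge0}$ of the Lagrangian
$a+\beta^\top y+\sum_{j\in\Jc_i}(w^j-\beta^j-a)z^j$. The supremum equals
$a+\beta^\top y$ if $a\ge w^j-\beta^j$ for all $j\in\Jc_i$, and is infinite
otherwise. Taking the least such $a\ge0$ gives \eqref{eq:Lambda}.}
\begin{equation}\label{eq:Lambda}
\Lambda(y,\beta)=\max_{j\in\Sc}\,(w^j-\beta^j)+\beta^\top y .
\end{equation}

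\begin{lemma}[Threshold]\label{lem}
For every $y\in\Yc$ we have $f(y)=\min_\beta\Lambda(y,\beta)$. The minimum is
attained at
\begin{equation}\label{eq:threshold}
\hat\beta^j=\max\{w^j-\alpha,\,0\},
\end{equation}
and $\|\hat\beta\|\le K\triangleq w^{(1)}\sqrt{\dg}$.
\end{lemma}

\begin{IEEEproof}
For every $z\in\Zc(y)$ and every multiplier $\beta$,
\begin{equation}\label{eq:key}
\sum_{j\in\Sc} w^jz^j=\sum_{j\in\Sc}(w^j-\beta^j)z^j+\sum_{j\in\Sc}\beta^jz^j
\le\Lambda(y,\beta),
\end{equation}
because an average is at most a maximum and $z^j\le y^j$. For
$(\hat z,\hat\beta)$ both estimates are equalities. Indeed, by
\eqref{eq:greedy}, the quantity $w^j-\hat\beta^j=\min\{w^j,\alpha\}$ takes its
maximum value $\alpha$ wherever $\hat z^j>0$, and $\hat z^j=y^j$ wherever
$\hat\beta^j>0$. Finally, $\hat\beta$ has at most $\dg$ nonzero entries, each
at most $w^{(1)}$.
\end{IEEEproof}

Let $\Delta$ be any number between the diameter of $\Yc$ and $\sqrt{2CJ}$. By
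\eqref{eq:diam}, this includes both the exact diameter and the value
$(2\sum_jC_j)^{1/2}$ used in \cite{pdi}.

\begin{definition}[BSCA \cite{pdi}]\label{def}
Start from any $y_1\in\Yc$ and set $\eta=\Delta/(K\sqrt T)$. After request $t$,
choose a minimizer $g_t$ of $\Lambda_t(y_t,\cdot)$ with $\|g_t\|\le K$, and let
$y_{t+1}$ be the point of $\Yc$ nearest to $y_t+\eta g_t$.
\end{definition}

The condition $\|g_t\|\le K$ is the one used in \cite{pdi}, and
Lemma~\ref{lem} shows that it can always be met. The proof below applies to
every minimizer that meets it.

\subsection{Performance of BSCA}

\begin{tcolorbox}[boxrule=1.1pt,arc=0.6em,left=1mm,right=1mm]
\begin{theorem}[Paschos, Destounis, Iosifidis]\label{th:main}
For every network, initial configuration and $T\ge1$,
\[
R_T(\textup{BSCA})\le w^{(1)}\sqrt{2\,\dg\,JCT}.
\]
\end{theorem}
\end{tcolorbox}

\begin{IEEEproof}
Fix a request sequence and $u\in\Yc$, and put $D_t=\|y_t-u\|^2$. By
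Lemma~\ref{lem},
\begin{equation}\label{eq:compare}
f_t(u)-f_t(y_t)\le\Lambda_t(u,g_t)-\Lambda_t(y_t,g_t)=g_t^\top(u-y_t).
\end{equation}
Let $q=y_t+\eta g_t$. The segment from $y_{t+1}$ to $u$ lies in $\Yc$, so the
squared distance to $q$ along it is smallest at $y_{t+1}$. Differentiating
there gives $(q-y_{t+1})^\top(y_{t+1}-u)\ge0$, and therefore
\[
D_{t+1}\le\|q-u\|^2\le D_t-2\eta\,g_t^\top(u-y_t)+\eta^2K^2 .
\]
Together with \eqref{eq:compare}, this yields
\begin{equation}\label{eq:slot}
f_t(u)-f_t(y_t)\le\frac{D_t-D_{t+1}}{2\eta}+\frac{\eta K^2}{2}.
\end{equation}
Summing over $t$, and using $D_1\le\Delta^2$ and $D_{T+1}\ge0$, we get
\[
\sum_{t=1}^T\big(f_t(u)-f_t(y_t)\big)
\le\frac{\Delta^2}{2\eta}+\frac{\eta K^2T}{2}=\Delta K\sqrt T .
\]
It remains to insert $\Delta\le\sqrt{2CJ}$ and $K=w^{(1)}\sqrt{\dg}$.
\end{IEEEproof}

For $J=\dg=1$ this gives the single-cache bound $w^{(1)}\sqrt{2CT}$ of
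\cite{infocom,pdi}.

\section{Sharpness of the Bound}\label{sec:sharp}

Nothing in this section is needed for Theorem~\ref{th:main}. We check that
neither the condition on $g_t$ nor the constant is an artifact of the proof.

\subsection{Choice of Multipliers}\label{sec:mult}

If $y^j>0$, every minimizer of $\Lambda(y,\cdot)$ has $\beta^j\le w^j$.
Otherwise, lowering $\beta^j$ to $w^j$ would preserve the first term of
\eqref{eq:Lambda} and reduce the second. Hence the norm condition matters only
when a reachable cache holds none of the requested file.

In that case it cannot be dropped. Take one cache with $C=1$, two files of unit
utility, and $y_1=(1,0)$. For a request of file~2 we have
$\Lambda(y_1,\beta)=\max\{0,1-\beta\}$, so $\beta=\max\{1,2/\eta\}$ is a
minimizer. It gives $q=(1,b)$ with $b\ge2$. The nearest configuration is
$p=(0,1)$, since for every $x\in\Yc$
\[
(q-p)^\top(x-p)=x^1-(b-1)(1-x^2)\le x^1+x^2-1\le0 .
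\]
By symmetry, alternating requests then earn nothing, while a static
configuration earns at least $T/2$.

\subsection{Regret Lower Bound for BSCA}

\begin{tcolorbox}[boxrule=1.1pt,arc=0.6em,left=1mm,right=1mm]
\begin{theorem}\label{th:sharp}
Let $C\ge1$, $1\le d\le J$ and $N>2dC$ be integers. There is a network with $N$
files, $J$ caches of size $C$, unit utilities and $\dg=d$ in which
\[
\liminf_{T\to\infty}\ \sup_{y_1\in\Yc}\
\frac{R_T(\textup{BSCA})}{\sqrt{2dJCT}}\ \ge\ 1-\frac1{2N}.
\]
\end{theorem}
\end{tcolorbox}

\begin{IEEEproof}
Location $j\le J$ reaches only cache $j$, and location $J+1$ reaches caches
$1,\dots,d$. Choose $0$--$1$ configurations $u,v$ that fill all caches and have
disjoint supports, such that $u$ places no file in two of the caches
$1,\dots,d$. Then $\|u-v\|^2=2CJ$. Hence $\Delta^2=2CJ$ and
\begin{equation}\label{eq:scale}
\Delta^2/\eta=\eta\,dT=\sqrt{2dJCT}.
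\end{equation}

\emph{Regular slots.} Call a slot with request $(n,i)$ regular if all caches
are full, all entries of $y_t$ lie in $(\eta,1-\eta)$, and
$s=\sum_{j\in\Jc_i}y_t^j<1$. With $m=\min\{1,\min_{j\in\Jc_i}\beta^j\}$ we then
have
\[
\Lambda_t(y_t,\beta)=s+(1-m)(1-s)+\sum_{j\in\Jc_i}(\beta^j-m)y_t^j ,
\]
so the only minimizer has $\beta^j=1$ for all $j\in\Jc_i$. BSCA therefore adds
$\eta(e_n-\mathbf 1/N)$ to each reachable cache, where $e_n$ is the $n$th unit
vector. Indeed, this is the projection onto the capacity constraints alone, and
the result lies in $[0,1]^{N\times J}$. The caches remain full.

Moreover, $f_t(y_t)=g_t^\top y_t$ and $f_t(u)=g_t^\top u$. Since $y_t-u$ sums
to zero in each cache, expanding $D_{t+1}=\|y_{t+1}-u\|^2$ gives
\begin{equation}\label{eq:exact}
f_t(u)-f_t(y_t)=\frac{D_t-D_{t+1}}{2\eta}
+\frac\eta2\Big(1-\frac1N\Big)|\Jc_i| .
\end{equation}

\emph{Steering.} Below, $O(\cdot)$ refers to $T\to\infty$ with all other
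parameters fixed. Let $\delta\in[-1,1]^N$ have zero sum. In round
$k=1,\dots,\lfloor1/\eta\rfloor$, let location $j$ request each file $n$
exactly
\[
\lfloor k(1+\delta^n)\rfloor-\lfloor(k-1)(1+\delta^n)\rfloor\in\{0,1,2\}
\]
times. As long as the slots are regular, the displacement of cache $j$ is
$k\eta\delta+O(\eta)$ throughout round $k$. By interleaving the rounds of the
$J$ caches, we can follow a segment between two full configurations with error
$O(\eta)$, using $O(\sqrt T)$ requests.

\emph{The request sequence.} Let $c$ have all entries equal to $C/N$. Fix
$\varepsilon\in(0,1)$, and put $y_1=v+\varepsilon(c-v)$ and
$y'=u+\varepsilon(c-u)$. Use the first slots to steer by $c-y_1$, and the last
slots to steer by $y'-c$. In the $T-O(\sqrt T)$ slots between them, let
location $J+1$ request files $1,\dots,N$ cyclically. A complete cycle has zero
displacement, so in this phase $y_t=c+O(\eta)$ and $s=dC/N+O(\eta)<1$.

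The path from $y_1$ through $c$ to $y'$ is a compact subset of
$(0,1)^{N\times J}$. For large $T$, induction on $t$ thus shows that the state
stays within $O(\eta)$ of this path and that every slot is regular. We sum
\eqref{eq:exact} and divide by \eqref{eq:scale}. As $T\to\infty$, the
normalized loss against $u$ tends to
\[
\frac{\|y_1-u\|^2-\|y'-u\|^2}{2\Delta^2}+\frac12\Big(1-\frac1N\Big).
\]
The first term tends to $1/2$ as $\varepsilon\to0$.
\end{IEEEproof}

Thus no bound for BSCA that is uniform in the library size and the initial
configuration can have a smaller constant. Other policies, or a chosen starting
point, may do better.

\section{Extensions}\label{sec:ext}

Inequality \eqref{eq:slot} involves only one slot, so it also covers two
variants considered in \cite{pdi}.

\textbf{Dynamic Networks}. The links and utilities may change arbitrarily,
provided that they are revealed with the request. The proof is unchanged when
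$\dg$ and $w^{(1)}$ are bounds valid for all slots.

\textbf{Unknown Horizon}. With nonincreasing steps $\eta_t$, inequality
\eqref{eq:slot} holds with $\eta_t$ in place of $\eta$. Since
$0\le D_t\le\Delta^2$, summation by parts bounds the regret by
$\Delta^2/(2\eta_T)+(K^2/2)\sum_t\eta_t$. For $\eta_t=1/\sqrt t$ this is at
most $\Delta^2\sqrt T/2+K^2(\sqrt T-1/2)$.

\section{Conclusions}\label{sec:concl}

The regret guarantee of BSCA rests on two elementary facts: greedy routing
attains equality in \eqref{eq:key}, and projection does not increase the
distance to a feasible configuration. The first replaces the concavity lemma,
the appeal to strong duality and the separate bound on the multipliers. A
network therefore needs just one more inequality than a single cache, and the
resulting constant is exact for the algorithm.

\begin{thebibliography}{11}

\bibitem{pdi}
G.~S. Paschos, A.~Destounis, and G.~Iosifidis, ``Online convex optimization for
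caching networks,'' arXiv:2001.06351, 2020.

\bibitem{zinkevich}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal
gradient ascent,'' in \emph{Proc. ICML}, 2003.

\bibitem{infocom}
G.~S. Paschos, A.~Destounis, L.~Vigneri, and G.~Iosifidis, ``Learning to cache
with no regrets,'' in \emph{Proc. IEEE INFOCOM}, 2019, arXiv:1904.09849.

\bibitem{omd}
T.~Si~Salem, G.~Neglia, and S.~Ioannidis, ``No-regret caching via online mirror
descent,'' arXiv:2101.12588, 2021.

\bibitem{limits}
R.~Bhattacharjee, S.~Banerjee, and A.~Sinha, ``Fundamental limits of online
network-caching,'' arXiv:2003.14085, 2020.

\bibitem{d2d}
G.~S. Paschos, A.~Destounis, and G.~Iosifidis, ``Learning to cooperate in D2D
caching networks,'' arXiv:1905.01530, 2019.

\bibitem{boyd}
S.~Boyd and L.~Vandenberghe, \emph{Convex Optimization}. Cambridge University
Press, 2004.

\bibitem{acai}
T.~Si~Salem, G.~Neglia, and D.~Carra, ``Ascent similarity caching with
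approximate indexes,'' arXiv:2107.00957, 2021.

\bibitem{idn}
T.~Si~Salem, G.~Castellano, G.~Neglia, F.~Pianese, and A.~Araldo, ``Towards
inference delivery networks: Distributing machine learning with optimality
guarantees,'' arXiv:2105.02510, 2021.

\bibitem{dantzig}
G.~B. Dantzig, ``Discrete-variable extremum problems,'' \emph{Operations
Research}, vol.~5, no.~2, 1957.

\bibitem{np}
J.~Neyman and E.~S. Pearson, ``On the problem of the most efficient tests of
statistical hypotheses,'' \emph{Phil. Trans. R. Soc. A}, vol.~231, 1933.

\end{thebibliography}
\end{document}
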